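# Landmarks of prescribed diversity follow a power of the data density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diversity of a set of Nyström landmarks is measured by the determinant of its kernel matrix. Experiments show that raising it moves the landmarks towards sparse regions and improves conditioning, while the approximation error first falls and may then rise. We determine what subsets of a prescribed diversity look like. For kernels of Matérn type, and simultaneously for all levels of diversity, almost every subset reaching the level is distributed like a power of the data density. For sampling proportional to the $\beta$-th power of the determinant, we identify this power and the exact decay exponent of the least eigenvalue. For every kernel, the same sampling controls the $\beta$-th moment of the pointwise Nyström error with a constant independent of the data. No other exponent does so.

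## 1 Introduction

Let $K$ be the Gram matrix of a strictly positive definite kernel on data $x_1,\dots,x_n$. A subset $\mathcal C\subseteq[n]$ of $k$ landmarks defines the Nyström approximation $L(K,\mathcal C)=K_{\mathcal C}K_{\mathcal C\mathcal C}^{-1}K_{\mathcal C}^\top$. We call
$$D(\mathcal C)=\log\det K_{\mathcal C\mathcal C}$$
its *diversity*. Fanuel, Schreurs and Suykens [1] treat $D$ as a parameter, which they set by a swapping algorithm. They observe that a larger $D$ increases $\lambda_{\min}(K_{\mathcal C\mathcal C})$ and helps mostly in the sparse tail of the data. They also find that a very large $D$ can spoil the approximation.

Their theorems concern one point of this scale, the Determinantal Point Process (DPP). We ask about the whole scale: *where do the landmarks of a subset of given diversity lie, and what follows for its error and its conditioning?*

### 1.1 Prescribing the diversity

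The direct way is to fix a level $t$ and draw uniformly among the $k$-subsets with $D(\mathcal C)\ge t$. A softer way is to fix $\beta\ge0$ and draw from
$$\mathbb P_\beta(\mathcal C)=\det(K_{\mathcal C\mathcal C})^\beta/Z_k,\qquad |\mathcal C|=k,$$
where $Z_k$ is the normalization. This is uniform sampling for $\beta=0$ and the $k$-DPP [2] for $\beta=1$. Algorithms for such tempered laws, with experiments on Nyström approximation, are given in [3].

### 1.2 Bulk and tail errors

Let $\varphi_x$ be the feature of $x$ in the reproducing kernel Hilbert space $\mathcal H$. Let $r_{\mathcal C}(x)$ be its squared distance to the span of the landmark features, so that $r_{\mathcal C}(x_i)=(K-L(K,\mathcal C))_{ii}$. For $q>0$, define
$$\mathcal E_q(\mathcal C)=\frac1n\sum_{i}r_{\mathcal C}(x_i)^q,\qquad \mathcal E_q^*(l)=\min_{\dim V\le l}\frac1n\sum_i\operatorname{dist}(\varphi_{x_i},V)^{2q},$$
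where $V$ ranges over subspaces of $\mathcal H$. The case $q=1$ is the normalized trace error. Larger $q$ gives more weight to the worst approximated points.

### 1.3 Kernels of finite smoothness

Theorem 3 holds for every kernel and dataset. The other results use the following setting.

- The data are i.i.d. with a continuous density $\rho>0$ on $\Omega=[0,1]^d$.
- The kernel is $\kappa(x-y)=\int e^{i\omega\cdot(x-y)}S(\omega)\,d\omega$. Here $S$ is even, continuous and positive, and $|\omega|^{2\nu+d}S(\omega)$ has a finite positive limit at infinity for some $\nu>0$. This includes all Matérn kernels, but not the Gaussian kernel.
- We let $k\to\infty$ and $k/n\to0$. "With high probability" (w.h.p.) means with probability tending to one.

Put $\gamma=2\nu/d$ and $\nu_*=\min(\nu,1)$. Let $m_{\mathcal C}=\frac1k\sum_{i\in\mathcal C}\delta_{x_i}$, and let $d_W$ be the 1-Wasserstein distance. The densities
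$$\rho_\theta=\rho^\theta\Big/\int_\Omega\rho^\theta,\qquad 0\le\theta\le1,$$
form a curve joining the uniform density to $\rho$.

Section 2 states the results and compares them with earlier work. All proofs are in the appendix.

## 2 Main results: A power law for landmarks

Whatever diversity is requested, the landmarks stay close to this curve.

**Theorem 1 (Prescribed diversity).** *For every $\delta>0$ there is $\eta>0$ such that the following holds w.h.p., simultaneously for all levels $t$. Among the $k$-subsets with $D(\mathcal C)\ge t$, all but a fraction at most $e^{-\eta k}$ satisfy*
$$\min_{0\le\theta\le1}d_W(m_{\mathcal C},\rho_\theta)<\delta .$$

The curve does not depend on the kernel. The level may be so high that only one subset reaches it, and $n/k$ may grow arbitrarily slowly. For the tempered laws, the position on the curve is explicit.

**Theorem 2 (Tempered sampling).** *Let $\beta\ge0$ and*
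$$\theta=\theta_\beta:=\frac1{1+\beta\gamma}=\frac d{d+2\nu\beta}.$$
*For every $\delta>0$ there is $\eta>0$ such that, w.h.p., $\mathbb P_\beta\big(d_W(m_{\mathcal C},\rho_\theta)\ge\delta\big)\le e^{-\eta k}$. The same bound holds for the uniform law on $\{D\ge t\}$ at a suitable level $t$. Thus every $\theta\in(0,1]$ occurs in Theorem 1.*

The closest earlier result is due to Pauwels, Bach and Vert [4]. They show that population ridge leverage scores for Matérn kernels are asymptotically proportional to $\rho^{\theta_1-1}$, which describes the mean intensity of the DPP. For general $\beta$, or at a prescribed level, no such formula for the inclusion probabilities is available.

Our proof cuts a configuration into small cubes, rescales them, and packs them back into $\Omega$. Off the curve, this can make the configuration both more diverse and more probable. Scaling on small cubes is classical in quantization [5] and for short-range Riesz gases [6].

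### 2.1 Nyström approximation

The exponent $\beta$ selects the moment of the error that is controlled.

**Theorem 3 (Moments of the error).** *For every $K\succ0$, $\beta>0$ and $0\le l\le k<n$,*
$$\mathbb E_\beta\,\mathcal E_\beta(\mathcal C)\le\Big(\frac{k+1}{k+1-l}\Big)^{\max(1,\,2\beta-1)}\mathcal E^*_\beta(l).$$
*The constant is best possible if $\beta\le1$ or $l=k$.*

The case $\beta=1$ is the bound of Guruswami and Sinop [7]. Taking $2\beta$-th roots and letting $\beta\to\infty$ recovers, for finite sets, the sharp maximal-volume bound of Neumayer and Ullrich [8]. Powers of the volume were used with $l=k$ by Deshpande and Varadarajan [9]. The idea of applying Riesz–Thorin interpolation to sums of minors comes from Dan et al. [10], who study entrywise errors.

Theorems 2 and 3 together describe the error as a function of $\beta$. Put $J_q(\theta)=\int_\Omega\rho\,\rho_\theta^{-\gamma q}$.

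**Corollary 1 (Error curve).** *Fix $q>0$. There are $c,C>0$, depending on $\kappa$ and $q$ but not on $\rho$ or $\beta$, such that w.h.p.*
$$k^{\gamma q}\,\mathbb E_\beta\mathcal E_q\ge cJ_q(\theta_\beta)\quad\text{if }\beta\ge0,\qquad k^{\gamma q}\,\mathbb E_\beta\mathcal E_q\le CJ_q(\theta_\beta)\quad\text{if }\beta\ge q .$$
*If $\beta\ne q$, the ratio $J_q(\theta_\beta)/J_q(\theta_q)$ is unbounded as $\rho$ varies. If $\beta>0$, the share of $\mathbb E_\beta\mathcal E_\beta$ carried by the data in a cube $Q\subseteq\Omega$ tends to $\rho_{\theta_\beta}(Q)$ in probability.*

Take $q=1$. On data with a dense bulk and a sparse tail, any fixed exponent below or above one can lose an arbitrarily large factor to the DPP. The last assertion says that the local $\beta$-th moment of the error is proportional to $\rho^{\theta_\beta-1}$. Its $\beta$-th root is therefore proportional to $\rho^{-\gamma\theta_\beta}$, which flattens as $\beta$ grows. These are counterparts of the observations in [1] about excessive diversity and about the tail.

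### 2.2 Regularization

**Theorem 4 (Least eigenvalue).** *Let $\beta\ge0$, $n\ge k^2$ and $\mathcal C\sim\mathbb P_\beta$. Then*
$$\lambda_{\min}(K_{\mathcal C\mathcal C})=k^{-\gamma-\zeta+o(1)},\qquad \zeta=\frac1{\beta+d/(2\nu_*)},$$
*where $o(1)$ tends to zero in probability. The condition number is $k^{1+\gamma+\zeta+o(1)}$.*

Every subset has $\lambda_{\min}\le Ck^{-\gamma}$, by Lemma 1(c) below. So $\zeta$ measures the loss due to randomness, and each increase of $\beta$ gains a power of $k$. For the Laplace kernel on an interval, the exponent of $\lambda_{\min}$ is $-2$ for uniform sampling and $-3/2$ for the DPP. It tends to $-1$ as $\beta\to\infty$.

The exponent is set by the closest pair of landmarks, as in the study of extreme gaps [11]. The classical lower bound by the separation distance to the power $2\nu$ [12] would give a wrong exponent for $\nu>1$.

## 3 Conclusions

For kernels of finite smoothness, raising the diversity replaces the data density by one of its powers, changes the moment of the error that is nearly optimized, and improves conditioning at an explicit polynomial rate. We have not computed the map from $t$ to $\theta$ in Theorem 1. That theorem concerns typical subsets above a level, and not the dynamics of a particular swapping algorithm.

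## A Proofs

For a tuple $X$ of points, $\Delta(X)$ is its Gram determinant and $\lambda_i(X)$ are its Gram eigenvalues in decreasing order. We define $r_X$ and $m_X$ as for subsets. Recall that
$$\Delta(X,x)=\Delta(X)\,r_X(x),\qquad r_X(x)=\sup\{f(x)^2:\ \|f\|_{\mathcal H}\le1,\ f|_X=0\}.$$
The first identity gives
$$(k+1)Z_{k+1}/Z_k=\mathbb E_\beta\sum_{i\notin\mathcal C}r_{\mathcal C}(x_i)^\beta. \tag{1}$$
In the setting of Section 1.3, $\mathcal H$ is the Sobolev space $H^s(\mathbb R^d)$, $s=\nu+d/2$, with an equivalent norm. We write $\hat\rho$ for the empirical measure of the data. Constants $c,C$ may change from line to line.

### A.1 Basic estimates

The techniques in (a) and (b) are standard in scattered data approximation [13].

**Lemma 1.**

(a) *Let $h\le1$. If $X$ has exactly $N\ge0$ points in the open ball $B(x,h)$, at distances $d_1,\dots,d_N$ from $x$, then $r_X(x)\ge c^{N+1}h^{2\nu}\prod_i(d_i/h)^{2\nu_*}$.*

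(b) *Let $0<a<\nu_*$. Suppose that every point of a cube $Q$ of side at least $C_0h$ is within $h$ of a finite set $Y$. If $\operatorname{dist}(x,Q)\le h$ and $|x-x'|\le h$, then*
$$r_Y(x)\le Ch^{2\nu},\qquad \operatorname{dist}\big(\varphi_x-\varphi_{x'},\operatorname{span}\varphi_Y\big)\le Ch^\nu\big(|x-x'|/h\big)^a .$$

(c) *For $X\in\Omega^k$, we have $\lambda_i(X)\le Ck\,i^{-1-\gamma}$.*

(d) *For a deterministic partition of $\Omega$ into $O(k)$ cells, $\sum_Q|\hat\rho(Q)-\rho(Q)|\to0$ in probability. Moreover, for each $\varepsilon>0$ there is $c_\varepsilon\in(0,1)$ such that, w.h.p., every $X\subset\Omega$ with at most $2k$ points satisfies $\hat\rho\{r_X\ge c_\varepsilon k^{-\gamma}\}\ge e^{-\varepsilon}$.*

*Proof.* (a) First let $x=0$ and $h=1$. Fix a smooth $\chi$ with compact support in the open unit ball and $\chi(0)=1$. For $y\in X\cap B(0,1)$, $y\neq0$, put
$$g_y(z)=\chi(z/|y|)\ \text{ if }\nu\le1,\qquad g_y(z)=\chi(z)\big(1-z\cdot y/|y|^2\big)\ \text{ if }\nu>1 .$$
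Then $g_y(0)=1$, $g_y(y)=0$ and $\|g_y\|_{H^s}\le C|y|^{-\nu_*}$. Since $H^s$ is a Banach algebra, the test function $\chi\prod_y g_y$ proves the claim. Shrinking it to scale $h$ multiplies its $H^s$ norm by at most $h^{-\nu}$.

(b) Fix an integer $N>\nu$. Place a tensor grid with $N^d$ nodes and spacing $Mh$ in $Q$, near $x$, and move each node by at most $h$ to a point of $Y$. If the constant $M$ is large, the new nodes remain unisolvent for polynomials of degree below $N$ in each variable. Their Lagrange polynomials satisfy $|\ell_y|+h|\nabla\ell_y|\le C$ within distance $h$ of $x$.

Let $e(z)=e^{i\omega\cdot z}-\sum_y\ell_y(z)e^{i\omega\cdot y}$ and $u=h|\omega|$. If $u\le1$, Taylor's formula gives $|e|+h|\nabla e|\le Cu^N$ there. Otherwise $|e|\le C$ and $|\nabla e|\le C|\omega|$. Hence
$$|e(x)|\le C\min(u^N,1),\qquad |e(x)-e(x')|\le C(|x-x'|/h)^a\min(u^N,u^a).$$
Square these bounds and integrate against $S(\omega)\le C|\omega|^{-2\nu-d}$.

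(c) For bounded $i$, use the trace. Otherwise apply (b) to a grid of at most $i/2$ points. The Gram matrix is then a matrix of rank at most $i/2$ plus a positive semidefinite matrix of trace at most $Cki^{-\gamma}$. Weyl's inequality gives the claim.

(d) By Cauchy–Schwarz, the sum has expectation $O(\sqrt{k/n})$. Now take a grid of about $Mk$ cubes. At most $2\cdot3^dk$ of them equal or touch a cube meeting $X$. Their $\hat\rho$-mass is at most $C/M+o(1)$, uniformly in $X$. Choose $M$ large and apply (a) in the other cubes. ∎

### A.2 Rearranging a configuration

A *move* is a map $T:\Omega\to\Omega$ of the following kind. The set $\Omega$ is partitioned into a regular grid of cubes $Q_j$, and $Tx=a_jx+b_j$ on $Q_j$ with a scalar $a_j>0$. The images $TQ_j$ have disjoint closures. The Jacobian of $T$ is $w=a_j^d$ on $Q_j$. Moves act on tuples point by point.

**Lemma 2.** *For a fixed move, uniformly in $X\in\Omega^k$,*
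$$\Delta(TX)\ge e^{-o(k)}\Delta(X)\prod_{x\in X}w(x)^\gamma .$$

*Proof.* The kernel $\kappa_j(z)=a_j^{2\nu}\kappa(z/a_j)$ has spectral density $S_j(\omega)=a_j^{2\nu+d}S(a_j\omega)$, and $S_j/S\to1$ at infinity. Let $\mathcal H_j$ be its Hilbert space. Choose smooth functions $0\le\chi_j\le1$ with disjoint compact supports and $\chi_j=1$ on $TQ_j$. Define
$$A:\bigoplus_j\mathcal H_j\to\mathcal H,\qquad A(f_j)_j=\sum_j\chi_jf_j .$$

We claim that $A$ is a contraction plus a compact operator. Identify $\mathcal H$ with $L^2$ through $f\mapsto\hat f/\sqrt S$, and similarly for $\mathcal H_j$. With the appropriate Fourier normalization, the $j$-th component of $A$ has integral kernel
$$\hat\chi_j(\omega-\xi)\sqrt{S_j(\xi)/S(\omega)}.$$
Replacing the square roots by one gives the Fourier transform of $(g_j)\mapsto\sum\chi_jg_j$ on $L^2$, which is a contraction.

The difference has kernel $\hat\chi_j(z)e_j(\xi,z)$, where $z=\omega-\xi$. Here $|e_j|\le C(1+|z|)^s$, and $e_j\to0$ as $|\xi|\to\infty$ for each $z$. The part $|\xi|\le R$ is Hilbert–Schmidt. The rest has norm at most $\int|\hat\chi_j(z)|\sup_{|\xi|>R}|e_j(\xi,z)|\,dz$, which tends to zero as $R\to\infty$ by dominated convergence. This proves the claim. The singular values of $A$ therefore satisfy $\prod_{i\le k}\sigma_i(A)^2\le e^{o(k)}$.

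For $y\in TQ_j$, the vector $A^*\varphi_y$ is $\kappa_j(\cdot-y)$, placed in the $j$-th summand. Write $X_j=X\cap Q_j$. Comparing the Gram determinants of the vectors $A^*\varphi_y$ and $\varphi_y$, for $y\in TX$, gives
$$\prod_ja_j^{2\nu|X_j|}\Delta(X_j)\le e^{o(k)}\Delta(TX).$$
Finally, $a_j^{2\nu}=w^\gamma$ on $Q_j$, and $\Delta(X)\le\prod_j\Delta(X_j)$ by Fischer's inequality. ∎

**Lemma 3.** *Let $\mu,\mu'$ be continuous positive probability densities on $\Omega$, and let $\varepsilon>0$. Some move satisfies $w(x)\mu'(Tx)\ge e^{-\varepsilon}\mu(x)$ for all $x$.*

*Proof.* Take a grid of cubes $R_j$ on which $\log\mu$ and $\log\mu'$ oscillate by at most $\varepsilon/3$. Slice each $R_l$ into slabs $R_{jl}$ of relative volumes $\mu(R_j)$.

Now refine the grid. Divide the small cubes of $R_j$ into groups $G_{jl}$ whose proportions tend to $\mu'(R_l)$ as the mesh tends to zero. Scale the cubes of $G_{jl}$ by the volume factor
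$$w=e^{-\varepsilon/3}\mu(R_j)/\mu'(R_l).$$
Their total volume tends to $e^{-\varepsilon/3}|R_{jl}|$. They are congruent and arbitrarily small, so they eventually fit in the interior of $R_{jl}$ with disjoint closures. The inequality follows from the oscillation bounds. ∎

We first prove the power law for independent points. Let $P=\rho^{\otimes k}$ and $F(t)=P(\log\Delta\ge t)$.

**Lemma 4.** *Given $\delta>0$ and $\beta\ge0$, there is $\eta>0$ such that, for large $k$ and all $t\in[-\infty,\infty)$,*
$$P\big(\log\Delta\ge t,\ \min_\theta d_W(m_X,\rho_\theta)\ge\delta\big)\le e^{-\eta k}F(t+\eta k), \tag{2}$$
$$\int_{d_W(m_X,\rho_{\theta_\beta})\ge\delta}\Delta^\beta\,dP\le e^{-\eta k}\int\Delta^\beta\,dP. \tag{3}$$

*Proof.* For a move $T$, put $u=\log w$ and $v=\log(w\cdot(\rho\circ T)/\rho)$. Lemma 2 and an injective change of variables give, for every event $\mathcal A$,
$$\log\Delta(TX)\ge\log\Delta(X)+\gamma k\!\int\! u\,dm_X-o(k),\qquad P(T\mathcal A)=\int_{\mathcal A}e^{k\int v\,dm_X}\,dP. \tag{4}$$

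The sets of measures $m$ defined by the distance conditions in (2) and (3) are compact. By (4), it suffices to find for each such $m$ a move and a weak neighborhood of $m$ with the following property:

- for (2), the integrals of $u$ and of $v$ are bounded below by a positive constant on the neighborhood;
- for (3), the same holds for the integral of $\beta\gamma u+v$.

Let $\operatorname{Ent}(m)$ be the relative entropy of $m$ with respect to Lebesgue measure on $\Omega$. By the Donsker–Varadhan formula, it is the supremum of $\int\log\mu\,dm$ over continuous positive probability densities $\mu$.

*Infinite entropy.* Choose $\mu$ with $\int\log\mu\,dm>2+\log(\max\rho/\min\rho)$. This inequality persists near $m$. Lemma 3, with $\mu'=1$ and $\varepsilon=1$, makes the integrals of $u$ and $v$ at least one there.

*Finite entropy.* Define the continuous functions
$$a(\theta)=\operatorname{Ent}(m)-\operatorname{Ent}(\rho_\theta),\qquad b(\theta)=\mathrm{KL}(m\|\rho)-\mathrm{KL}(\rho_\theta\|\rho).$$
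Fix $\theta$ and a small $\varepsilon$. Choose $\mu$ with $\mathrm{KL}(m\|\mu)\le\varepsilon^2$, and apply Lemma 3 with $\mu'=\rho_\theta$.

The image of $\mu$ under $T$ has density at most $e^\varepsilon\rho_\theta$. Together with Pinsker's inequality, this shows that the image of $m$ is within $O(\varepsilon)$ of $\rho_\theta$ in total variation. Also,
$$u\ge\log\mu-(\log\rho_\theta)\circ T-\varepsilon,\qquad v\ge\log\frac\mu\rho-\Big(\log\frac{\rho_\theta}\rho\Big)\circ T-\varepsilon .$$
Integrating gives $\int u\,dm\ge a(\theta)-O(\varepsilon)$ and $\int v\,dm\ge b(\theta)-O(\varepsilon)$. These bounds persist near $m$, since $u$ and $v$ are bounded and continuous outside an $m$-null set.

It remains to choose $\theta$. A direct computation gives
$$(1-\theta)a(\theta)+\theta b(\theta)=\mathrm{KL}(m\|\rho_\theta).$$
For (3), take $\theta=\theta_\beta$. Then $\beta\gamma a+b=\mathrm{KL}(m\|\rho_\theta)/\theta>0$.

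For (2), the right side is positive for every $\theta$. The relatively open sets $\{a>0\}$ and $\{b>0\}$ therefore cover $[0,1]$, and they contain $0$ and $1$ respectively. By connectedness they intersect. Take $\theta$ in the intersection. ∎

### A.3 Passing to a finite dataset

Let $F_n(t)$ be the fraction of $k$-subsets of the data with $D\ge t$. Tuples with a repeated point have $\Delta=0$. Hence $F_n(t)$ is at least the probability that $k$ independent draws from $\hat\rho$ have $\log\Delta\ge t$. In particular, Lemma 1(d) gives, w.h.p.,
$$F_n\big(k\log(c_\varepsilon k^{-\gamma})\big)\ge e^{-\varepsilon k}. \tag{5}$$

**Lemma 5.** *For every $\varepsilon>0$, w.h.p., $F_n(t-\varepsilon k)\ge e^{-\varepsilon k}F(t)$ for all $t$.*

*Proof.* In this proof we multiply the kernel by $k^\gamma$, which shifts all levels equally. By (5), we may assume $t\ge-Ak$, where $A=-\log c_\varepsilon$.

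Fix a small $\eta>0$, and put $j=\lceil\eta k\rceil$ and $\psi=\eta\log(1/\eta)$. Constants in $O(\cdot)$ depend only on $\kappa$ and $\rho$. Lemma 1(c) now reads $\lambda_i\le C(k/i)^{1+\gamma}$. So any $7j$ of the numbers $\log\lambda_i$ sum to at most $O(\psi)k$, and any collection of them sums to at most $Ck$. Consequently, $\log\Delta(X)\ge t$ implies
$$\lambda_{k-j}(X)\ge e^{-(A+C)/\eta}.$$

*Perturbation.* Take a grid of about $Mk$ cubes. Let $X'$ be obtained from such an $X$ by changing at most $g$ points arbitrarily and moving the others within their cubes. Let $\Phi,\Phi':\mathbb R^k\to\mathcal H$ have the features of $X,X'$ as columns.

Apply Lemma 1(b) to a grid $Y$ of at most $j$ points. It writes $\Phi-\Phi'$ as an operator of rank at most $j+g$ plus an operator whose columns have norm at most $\tau$. For fixed $\eta$, we have $\tau\to0$ as $M\to\infty$. The $(j+1)$-th singular value of the second operator is at most $\tau/\sqrt\eta$. Weyl's inequality gives
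$$\sigma_i(\Phi')\ge\sigma_{i+2j+g}(\Phi)-\tau/\sqrt\eta.$$
For a large enough constant $M$, it follows that
$$\lambda_i(X')\ge e^{-\eta}\lambda_{i+2j+g}(X)\qquad(i\le k-3j-g). \tag{6}$$
Moving every point to the center of its cube, with $g=0$, shows that $X$ occupies at least $k-3j$ cubes.

*Coupling.* Call a cube poor if $\hat\rho(Q)<e^{-\eta}\rho(Q)$. By Lemma 1(d), w.h.p. the poor cubes have $\rho$-mass $o(1)$, so there are at most $j$ of them. Every $X$ as above then has at most $4j$ points in poor cubes.

Draw $X\sim P$. Replace each point by a random data point of its cube, or by a draw from $\hat\rho$ if the cube is poor. The new points are independent, and their law is at most $(e^\eta+o(1))\hat\rho\le e^{2\eta}\hat\rho$.

Put $l=k-7j$. If $\log\Delta(X)\ge t$, then (6) with $g=4j$ gives
$$\prod_{i\le l}\lambda_i(X')\ge e^{t-O(\psi)k}.$$
This product is at most the sum of the principal minors of order $l$, and there are $\binom kl\le e^{O(\psi)k}$ of them. By a union bound and symmetry, $l$ independent draws from $\hat\rho$ have $\log\Delta\ge t-O(\psi)k$ with probability at least $e^{-O(\psi)k}F(t)$.

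By Lemma 1(d), each of $7j$ further draws multiplies $\Delta$ by at least $c_1$, with conditional probability at least $e^{-1}$. Choosing $\eta$ small finishes the proof. ∎

*Proof of Theorem 1.* Take $\eta$ from (2) and put $\varepsilon=\eta/4$. Let $B_n(t)$ be the fraction of all $k$-subsets that have $D\ge t$ and lie at distance at least $\delta$ from the curve. Its expectation is the left side of (2).

By Markov's inequality, w.h.p. $B_n(t)\le e^{\varepsilon k}\mathbb EB_n(t)$ for $t=-\infty$ and for all integers $|t|\le k^2$. For real $|t|\le k^2$, Lemma 5 then gives
$$B_n(t)\le e^{(\varepsilon-\eta)k}F(\lfloor t\rfloor+\eta k)\le e^{-\eta k/2}F_n(t).$$
For $t<-k^2$, the same bound follows from $B_n(t)\le B_n(-\infty)$ and (5). For large $k$, no subset has $D>k^2$. ∎

*Proof of Theorem 2.* For $\beta=0$, use (3) and Markov's inequality, and take $t=-\infty$. For $\beta>0$, Lemma 5 gives, w.h.p.,
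$$\binom nk^{-1}Z_k=\int_{\mathbb R}\beta e^{\beta t}F_n(t)\,dt\ge e^{-(1+\beta)\varepsilon k}\int\Delta^\beta dP.$$
The contribution of the exceptional subsets to the left side has expectation bounded by (3). Markov's inequality and a small $\varepsilon$ prove the first assertion.

By (5), $Z_k\ge\binom nk e^{-O(k\log k)}$, so $\mathbb P_\beta(|D|\le k^2)\ge1/2$. Hence $D$ falls in some interval $[t,t+1]$ with probability at least $1/(4k^2)$. At least $Z_ke^{-\beta(t+1)}/(4k^2)$ subsets then have $D\ge t$. At most $Z_ke^{-\beta t}e^{-\eta k}$ of these are exceptional. Decreasing $\eta$ gives the second assertion. ∎

### A.4 The approximation error

*Proof of Theorem 3.* Put $p=2\beta$ and $b=k+1-l$. Work in a finite-dimensional space $E$, complexified, that contains the features and an optimal subspace $V$. Let $\Pi$ be the projection on $V^\perp$. Put $u_i=\Pi\varphi_{x_i}$ and $\xi_I=\bigwedge_{i\in I}\varphi_{x_i}$, so that $Z_k=\sum_{|I|=k}\|\xi_I\|^p$. By (1), it suffices to show that
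$$Z_{k+1}\le b^{-1}\Big(\frac{k+1}b\Big)^{\max(0,\,p-2)}Z_k\sum_i\|u_i\|^p. \tag{7}$$

Let $N$ act on $\bigwedge^{k+1}E$ by applying $\Pi$ to each factor in turn and summing. In an orthonormal basis adapted to $V$, it counts the factors in $V^\perp$. Hence $N\succeq b$.

For arbitrary families $u_i\in V^\perp$ and $\xi_I\in\bigwedge^kE$, define the bilinear map
$$B(u,\xi)_J=N^{-1}\sum_{i\in J}(-1)^{|\{j\in J:\,j<i\}|}\,u_i\wedge\xi_{J\setminus i},\qquad|J|=k+1 .$$
For our particular families, $B(u,\xi)_J=\xi_J$. By the triangle inequality, $B:\ell_p\times\ell_p\to\ell_p$ has norm at most $1/b$ for $p=1$, and at most $(k+1)/b$ for $p=\infty$.

For $p=2$, let $(e_a)$ be an orthonormal basis of $V^\perp$, and let $u^a\in\mathbb C^n$ collect the $a$-th coordinates of the $u_i$. Let $W_v$ be exterior multiplication by $v$. Then $\|W_v\|\le\|v\|$ and $\sum_aW_{e_a}W_{e_a}^*=N$. On $\bigwedge^k\mathbb C^n\otimes\bigwedge^kE$, we have $B(u,\cdot)=N^{-1}G$ with $G=\sum_aW_{u^a}\otimes W_{e_a}$. Cauchy–Schwarz gives
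$$\|G^*z\|\le\sum_a\|u^a\|\,\|(1\otimes W_{e_a}^*)z\|\le\|u\|_2\,\|N^{1/2}z\|.$$
So the norm of $B$ for $p=2$ is at most $b^{-1/2}$.

By the multilinear Riesz–Thorin theorem for Hilbert-valued $\ell_p$ spaces [14, Theorems 4.4.1 and 5.1.2], the logarithm of the norm is convex in $1/p$. This proves (7) for $p\ge1$.

For $p<1$, fix $J$ and put $a_i=\|u_i\|\|\xi_{J\setminus i}\|/\|\xi_J\|$. The triangle inequality above gives $\sum_{i\in J}a_i\ge|J|-l$. More generally,
$$\sum_{i\in I}a_i\ge|I|-l\qquad\text{for all }I\subseteq J.$$
To see this, project $V$ and the features in $I$ on the orthogonal complement of the features in $J\setminus I$. This preserves the volume ratios and does not increase the distances to $V$. Taking $I=\{i:a_i<1\}$ gives $\sum_Ja_i^p\ge\sum_J\min(a_i,1)\ge b$. Multiply by $\|\xi_J\|^p$ and sum over $J$ to obtain (7).

For sharpness, first let $K$ be diagonal, with $l$ entries equal to $\Lambda\to\infty$ and the others equal to one. By (1), $n\,\mathbb E_\beta\mathcal E_\beta\to(k+1)(n-k)/b$, while $n\mathcal E^*_\beta(l)\le n-l$. Letting $n\to\infty$ settles $\beta\le1$.

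For $l=k$, take $n=k+1$. Let $K$ have eigenvalue $1$ on the constant vectors and $\Lambda\to\infty$ on their orthogonal complement. Then $\mathcal E_\beta\to(k+1)^{\beta-1}$ for every subset, while $\mathcal E_\beta^*(k)\le(k+1)^{-\beta}$. ∎

*Proof of Corollary 1.* Write $\theta=\theta_\beta$. The counting behind (1) shows that the share of a cube $Q$ is the expectation of $m_{\mathcal C}(Q)$ with $k+1$ landmarks. It tends to $\rho_\theta(Q)$ by Theorem 2.

Fix a grid of cubes $Q$ on which $\rho$, and hence $\rho_\theta$, varies by a factor of at most two.

*Lower bound.* W.h.p. each $Q$ contains at most $2k\rho_\theta(Q)$ landmarks. Cut it into about $8\cdot3^dk\rho_\theta(Q)$ subcubes. At least half of these are interior and have no landmark in them or in a neighboring subcube. By Lemma 1(d), they have $\hat\rho$-mass at least $\rho(Q)/5$. By Lemma 1(a), $r_{\mathcal C}\ge c(k\rho_\theta)^{-\gamma}$ on them. Sum over $Q$.

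*Upper bound.* Let $V$ be spanned by the features of a regular grid of about $k\rho_\theta(Q)/3$ points in each $Q$. Lemma 1(b) gives $\operatorname{dist}(\varphi_x,V)^2\le C(k\rho_\theta(x))^{-\gamma}$. Theorem 3 with $l=\lfloor k/2\rfloor$ yields, w.h.p.,
$$\mathbb E_\beta\mathcal E_\beta\le C^\beta k^{-\gamma\beta}J_\beta(\theta).$$
Since $\rho\rho_\theta^{-\gamma\beta}=J_\beta(\theta)\rho_\theta$, the part carried by $Q$ is at most $2C^\beta\int_Q\rho\,(k\rho_\theta)^{-\gamma\beta}$. For $q\le\beta$, Hölder's inequality in each $Q$ gives the claim.

*Unbounded ratio.* With $g=\gamma q$,
$$\frac{J_q(\theta)}{J_q(\theta_q)}=\frac{\int\rho^{1-g\theta}\,\big(\int\rho^\theta\big)^g}{\big(\int\rho^{\theta_q}\big)^{1+g}}.$$
This is unchanged when $\rho$ is multiplied by a constant. Let $\rho$ be a continuous approximation of the function equal to $M$ on a cube of volume $M^{-\theta_q}$ and to $1$ elsewhere. Then $\int\rho^u\asymp1+M^{u-\theta_q}$ for the three exponents $u$ above. If $\theta\ne\theta_q$, one of $\theta$ and $1-g\theta$ exceeds $\theta_q$. The ratio therefore tends to infinity with $M$. ∎

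### A.5 The least eigenvalue

*Proof of Theorem 4.* In this proof, $\Pr_m$ denotes the tempered law with $m$ landmarks, where $|m-k|$ is bounded. We restrict to datasets with the following two properties, which hold w.h.p.

First, every cube $Q\subseteq\Omega$ of volume at least $k^{-2}\log^3k$ contains $\asymp n|Q|$ data points. This follows from $n\ge k^2$ and Chernoff's bound on a grid with cells of volume about $k^{-2}\log^2k$.

Second, uniformly for $k/2\le m\le2k$,
$$Z_{m+1}/Z_m\asymp(n/k)\,k^{-\beta\gamma}. \tag{8}$$
The lower bound follows from (1) and Lemma 1(d). The upper bound follows from Theorem 3 and Lemma 1(b), and is trivial for $\beta=0$.

Fix a small $\varepsilon'>0$, then a much smaller $\varepsilon>0$, and put $h_\pm=k^{-1/d\pm\varepsilon}$. For $i\in\mathcal C$, let
$$r_i=r_{\mathcal C\setminus i}(x_i)=1/(K_{\mathcal C\mathcal C}^{-1})_{ii}.$$

*Step 1: holes and inclusion probabilities.* Let $Q$ be a cube of side $\asymp h_+$, and fix $j$. Choose $j$ subcubes of side $c_jh_+$, at distance at least $c_jh_+$ from each other and from $\partial Q$.

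If $\mathcal C$ has no landmark in $Q$, add one data point from each subcube. By Lemma 1(a), this multiplies the determinant by at least $c_j'h_+^{2\nu j}$. The enlarged set determines $\mathcal C$, so
$$Z_{m+j}\ge c_j''\,Z_m\Pr\nolimits_m(\text{no landmark in }Q)\,\big(nh_+^{d+2\nu\beta}\big)^j .$$
By (8), this probability is $O(k^{-d\varepsilon j})$ for every $j$.

Take a union bound over a grid. Except with probability smaller than any power of $k$, every point of $\Omega$ is within $h_+$ of two landmarks. Lemma 1(b) then applies with $h=h_+$ to $\mathcal C$ and to each $\mathcal C\setminus i$.

Since $\varepsilon$ is arbitrary and $r_{\mathcal C}\le\kappa(0)$, the expectation of $\sup_\Omega r_{\mathcal C}^q$ is at most $k^{-\gamma q+o(1)}$ for each $q\ge0$. Hadamard's inequality gives $\Delta(\mathcal C\cup J)\le\Delta(\mathcal C)\prod_{i\in J}r_{\mathcal C}(x_i)$ for $J$ disjoint from $\mathcal C$. With (8), we obtain, uniformly over sets $J$ of bounded size,
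$$\Pr\nolimits_m(J\subseteq\mathcal C)\le k^{o(1)}(k/n)^{|J|}. \tag{9}$$

*Step 2: reduction to $\min_i r_i$.* Clearly $\lambda_{\min}\le\min_ir_i$. For the converse, (9) bounds the $j$-th factorial moment of the number of landmarks in a cube of side $\asymp h_+$ by $k^{d\varepsilon j+o(1)}$. Taking $j$ large, we see that w.h.p. no ball of radius $h_+$ contains more than $N=k^{(d+1)\varepsilon}$ landmarks.

Let $u_i$ be the function of least norm equal to one at $x_i$ and zero at the other landmarks. Then $\|u_i\|^2=1/r_i$. Lemma 1(b), applied to $\mathcal C\setminus i$, gives $|u_i|\le Ch_+^\nu\|u_i\|$ on $B(x_i,h_+)$.

Let $\chi$ be as in Lemma 1(a), and let $|\cdot|_s$ be the homogeneous Sobolev seminorm. The usual equivalence of Sobolev norms on a ball gives
$$\|\chi f\|_{H^s}\le C\Big(\sup_{B(0,1)}|f|+|f|_s\Big).$$
Apply this to $f=u_i(x_i+h_+\,\cdot)$ and scale back. The function $f_i=\chi((\cdot-x_i)/h_+)\,u_i$ then satisfies $\|f_i\|^2\le C/r_i$.

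At most $N$ of the supports of the $f_i$ overlap at any point. Cauchy–Schwarz inside the integrals defining the Sobolev–Slobodeckij norm gives
$$\Big\|\sum_iv_if_i\Big\|^2\le CN\sum_iv_i^2/r_i .$$
The function on the left interpolates the vector $v$. The least squared norm of an interpolant is $v^\top K_{\mathcal C\mathcal C}^{-1}v$. Hence $\lambda_{\min}\ge cN^{-1}\min_ir_i$.

*Step 3: lower bound.* Put $\tau=k^{-\zeta-\varepsilon'}$. Removing one landmark and using (8) gives
$$\Pr\nolimits_k\big(\min_ir_i\le\tau k^{-\gamma}\big)\le C\tau^\beta\,\frac kn\sum_{i=1}^n\Pr\nolimits_{k-1}\big(i\notin\mathcal C,\ r_{\mathcal C}(x_i)\le\tau k^{-\gamma}\big).$$
Fix $0<\alpha<d/(2\nu_*)$ and an integer $N_0>2/(d\varepsilon)$. Let
$$g(z)=(h_-/|z|)^{2\alpha\nu_*}\,\mathbf 1_{|z|<h_-},\qquad\text{so that}\quad\int g\le Ch_-^d.$$
Either $B(x_i,h_-)$ contains at least $N_0$ landmarks, or Lemma 1(a) applies with fewer than $N_0$ points. The indicator of the $i$-th event on the right is therefore at most
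$$C(\tau k^{2\nu\varepsilon})^\alpha\sum_{|J|<N_0}\prod_{l\in J}g(x_l-x_i)+\sum_{|J|=N_0}\prod_{l\in J}g(x_l-x_i),$$
where $J$ ranges over subsets of $\mathcal C\setminus i$.

Apply (9), and then average over the data. The sets $J$ of size $j$ contribute at most $k^{o(1)}(Ckh_-^d)^j=k^{-d\varepsilon j+o(1)}$ to these sums. The averaged probability is thus at most
$$k^{1+o(1)}\tau^\beta\big((\tau k^{2\nu\varepsilon})^\alpha+k^{-2}\big).$$
This tends to zero when $\alpha$ is close to $d/(2\nu_*)$ and $\varepsilon$ is small.

*Step 4: upper bound.* Put $\sigma=k^{-1/(d+2\nu_*\beta)+\varepsilon'}$ and $\delta=\sigma k^{-1/d}$. Then $\delta=o(h_-)$ and $\delta^d\ge k^{-2+d\varepsilon'}$.

Call a landmark isolated if no other landmark is within $2h_-$ of it. By (9), the expected number of pairs within $2h_-$ is $o(k)$. So w.h.p. at least half of the landmarks are isolated. Let $\mathcal G$ be the event that this holds and that no two landmarks are within $\delta$.

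If $\mathcal C\in\mathcal G$, at least $ckn\delta^d$ data points lie at distance between $\delta/2$ and $\delta$ from an isolated landmark. By Lemma 1(a), each of them satisfies $r_{\mathcal C}\ge ck^{-\gamma-2\nu\varepsilon}\sigma^{2\nu_*}$. Adding one creates a set with exactly one pair within $\delta$, and each such set arises at most twice. Therefore
$$2Z_{k+1}\ge cZ_k\Pr\nolimits_k(\mathcal G)\,n\sigma^d\big(k^{-\gamma-2\nu\varepsilon}\sigma^{2\nu_*}\big)^\beta .$$
By (8), $\Pr_k(\mathcal G)\le Ck^{2\nu\beta\varepsilon-(d+2\nu_*\beta)\varepsilon'}\to0$.

So w.h.p. two landmarks $x_i,x_l$ are within $\delta$. Lemma 1(b), applied to $\varphi_{x_i}-\varphi_{x_l}$ and $\mathcal C\setminus i$, gives $r_i\le Ck^{-\gamma+2\nu\varepsilon}\sigma^{2a}$ for any $a<\nu_*$.

Finally, let $a\to\nu_*$ and $\varepsilon,\varepsilon'\to0$. Since $2\nu_*/(d+2\nu_*\beta)=\zeta$, Steps 2–4 give the stated exponent. For the condition number, note that $\lambda_{\max}\asymp k$. The upper bound is the trace. The lower bound holds because a fixed fraction of the landmarks lies in one small cube, on which all kernel entries exceed $\kappa(0)/2$. ∎

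## References

[1] M. Fanuel, J. Schreurs, J. A. K. Suykens. Diversity sampling is an implicit regularization for kernel methods. arXiv:2002.08616, 2020.

[2] A. Kulesza, B. Taskar. k-DPPs: fixed-size determinantal point processes. ICML, 2011.

[3] Z. Mariet, S. Sra, S. Jegelka. Exponentiated strongly Rayleigh distributions. NeurIPS, 2018.

[4] E. Pauwels, F. Bach, J.-P. Vert. Relating leverage scores and density using regularized Christoffel functions. NeurIPS, 2018.

[5] S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[6] D. Hardin, T. Leblé, E. Saff, S. Serfaty. Large deviation principles for hypersingular Riesz gases. *Constr. Approx.*, 2018.

[7] V. Guruswami, A. K. Sinop. Optimal column-based low-rank matrix reconstruction. SODA, 2012.

[8] S. Neumayer, T. Ullrich. A sharp bound for sampling widths in the uniform norm: kernel D-optimal designs and oversampling. arXiv:2609.15556, 2026.

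[9] A. Deshpande, K. Varadarajan. Sampling-based dimension reduction for subspace approximation. STOC, 2007.

[10] C. Dan, H. Wang, H. Zhang, Y. Zhou, P. Ravikumar. Optimal analysis of subset-selection based $\ell_p$ low-rank approximation. NeurIPS, 2019.

[11] G. Ben Arous, P. Bourgade. Extreme gaps between eigenvalues of random matrices. *Ann. Probab.*, 2013.

[12] R. Schaback. Error estimates and condition numbers for radial basis function interpolation. *Adv. Comput. Math.*, 1995.

[13] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[14] J. Bergh, J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.
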